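\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\allowdisplaybreaks[4]

\begin{document}

\title{Infinite divisibility and monotone central moments\\ of squared normal extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Let $M_n$ be the maximum of $n$ independent standard normal variables. We prove that $M_n^2$ has the law of the $n$-th partial sum of one sequence of independent, nonnegative, infinitely divisible variables with completely monotone L\'evy densities. Hence every cumulant and central moment of $M_n^2/2$ of order at least two increases to its Gumbel value. No other power index below $3$ admits such a decomposition. For the absolute values of the sample, the $t$-th powers of the order statistics have a R\'enyi representation with independent random rates if and only if $t\ge 2$.
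\end{quote}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent standard normal variables, with distribution function $\Phi$ and density $\phi$, and let $M_n$ be the largest of the first $n$. Hall (1980) proved that for each $t>0$ the variable $(|M_n|^t-d_n)/c_n$, with suitable constants, converges to the Gumbel law $\Lambda(x)=\exp(-e^{-x})$. He found that the square is exceptional: the best rate is $1/\log^2n$ for $t=2$ and $1/\log n$ otherwise. For $t=2$ his constants are
\begin{equation}\label{eq1.1}
c_n=2-2b_n^{-2},\qquad d_n=b_n^2-2b_n^{-2},\qquad 2\pi b_n^2\exp(b_n^2)=n^2 .
\end{equation}

Zhou and Ling (2016) expanded the distribution and density of powered extremes, and Li and Peng (2018) expanded their moments. For $t=2$ and each positive integer $r$, the latter paper gives
\begin{equation}\label{eq1.2}
\E\Big(\frac{M_n^2-d_n}{c_n}\Big)^r=\int_{-\infty}^\infty x^r\,d\Lambda(x)+O(b_n^{-4}).
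\end{equation}
The Gumbel cumulant of order $r\ge2$ is $(r-1)!\,\zeta(r)$, so the $r$-th cumulant of $M_n^2/2$ satisfies
\begin{equation}\label{eq1.3}
\kappa_r(M_n^2/2)=(r-1)!\,\zeta(r)\big(1-rb_n^{-2}+O(b_n^{-4})\big),\qquad r\ge 2 .
\end{equation}
Thus each cumulant eventually lies below its limit. For exponential samples this is true for every $n$, and there is a structural reason. By R\'enyi (1953), the maximum of independent standard exponential variables $\eta_1,\dots,\eta_n$ has the law of $\sum_{k\le n}\eta_k/k$. This suggests a question. \emph{Can one pass in law from $|M_n|^t$ to $|M_{n+1}|^t$ by adding an independent variable, and are the limits in \eqref{eq1.3} monotone?}

Work on the moments of normal extremes has mostly been asymptotic; see Pickands (1968), Nair (1981) and, more recently, Zarfaty et al.\ (2021) and Ma and Tian (2025). For fixed $n$, Ruben (1954) expressed these moments through volumes of regular spherical simplices; see also Kabluchko and Zaporozhets (2019). Boucheron and Thomas (2012) obtained variance and tail bounds by applying a quantile transformation to R\'enyi's sum. Khaledi and Kochar (2000) showed that maxima from a law with decreasing failure rate increase in the dispersive order. Their result gives the monotonicity of the variance of $\max_{i\le n}X_i^2$. It does not give independent summands or control all cumulants, and it does not cover $M_n^2$. To our knowledge, the infinite divisibility of $M_n^2$ has not been considered.

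The aim of this paper is to answer both parts of the question affirmatively for $t=2$, and to examine the role of the power index. We need some known facts, which we now state. Write $\HH=\{s:\im s>0\}$, and write $\widehat\mu$ for the Laplace transform of a measure $\mu$.

A \emph{Stieltjes function} is a function $a+\int_{[0,\infty)}(s+u)^{-1}\sigma(du)$, finite for $s>0$, where $a\ge0$ and $\sigma$ is a positive measure. Let $\cP$ be the class of functions that are holomorphic on $\mathbb C\setminus(-\infty,0]$, are real on $(0,\infty)$, and have imaginary part at most $0$ on $\HH$. A function $g\ge 0$ on $(0,\infty)$ with $-g\in\cP$ is a \emph{complete Bernstein function}. Let $\cB$ be Bondesson's class of infinitely divisible laws on $[0,\infty)$ with a completely monotone L\'evy density. From Schilling et al.\ (2012, Chapters 2, 6, 7 and 9) we use the following.
\begin{itemize}
\item[(F1)] Finite pointwise limits of Stieltjes functions are Stieltjes. A nonzero function is Stieltjes if and only if its reciprocal is a complete Bernstein function. If $\mu\in\cB$, then $\log\widehat\mu\in\cP$.
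\end{itemize}

Let $\cG$ be the class of positive functions $L$ on $(0,\infty)$ for which $-L'/L$ is Stieltjes. Its members are completely monotone. It is closed under products, under shifts $s\mapsto s+c$ with $c>0$, and under positive finite pointwise limits. The members with $L(0+)=1$ are the Laplace transforms of the \emph{generalized gamma convolutions} (GGCs). A function $L$ is \emph{hyperbolically completely monotone} (HCM) if, for each $u>0$, $L(uv)L(u/v)$ is completely monotone in $v+1/v$. This property is preserved by pointwise limits and by multiplication by $Cs^\alpha$, $C>0$. We use two theorems of Bondesson (1992, Theorem 6.1.1; 2015).
\begin{itemize}
\item[(F2)] A function $L$ with $L(0+)=1$ is the Laplace transform of a GGC if and only if it is HCM. The product of two independent GGC variables is a GGC variable.
\end{itemize}

Section \ref{sec2} states the results. Section \ref{sec3} contains the auxiliary lemmas, followed by the proofs of the theorems.

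\section{Main results}\label{sec2}

Let $\xi_n=(M_n^2-\E M_n^2)/2$. Let $\xi$ be a centred Gumbel variable, so that $\xi+\gamma$ has law $\Lambda$, where $\gamma$ is Euler's constant. Every identity in law below concerns one variable at a time, not joint distributions.

\begin{theorem}\label{thm2.1}
There are bounded measurable functions $\theta_n$ on $[1,\infty)$ such that
\begin{equation}\label{eq2.1}
\E\exp(-sM_n^2/2)=\exp\Big(-\int_1^\infty\Big(\frac1u-\frac1{u+s}\Big)\theta_n(u)\,du\Big),\qquad s>-1,
\end{equation}
and the following statements hold.
\begin{itemize}
\item[(1).] We have $\frac12=\theta_1=\theta_2\le\theta_3\le\cdots$, and $\theta_n(u)\to\lfloor u\rfloor$ for almost every $u$. For $n\ge2$, the function $\theta_n$ is nondecreasing on $[1,n)$, equals $(n-1)/2$ on $[n-1,n)$, and equals $1/2$ on $[n,\infty)$.
\item[(2).] There are independent variables $Y_1,Y_2,\dots$ with laws in $\cB$ such that
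\begin{equation}\label{eq2.2}
\frac{M_n^2}{2}\eqd Y_1+\dots+Y_n\quad\mbox{for every }n\ge1,\qquad \xi\eqd\sum_{k=1}^\infty(Y_k-\E Y_k).
\end{equation}
The series converges almost surely, $Y_2=0$, and the other $Y_k$ are nondegenerate. In particular, $M_n^2$ is infinitely divisible.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor2.1}
For each integer $r\ge2$, the sequences $\kappa_r(\xi_n)$ and $\E\xi_n^r$ are strictly increasing in $n\ge2$, with limits $(r-1)!\,\zeta(r)$ and $\E\xi^r$. For each convex $\varphi:\mathbb R\to\mathbb R$, the sequence $\E\varphi(\xi_n)$ is nondecreasing with limit $\E\varphi(\xi)$. In particular, for all $n\ge 1$ and $\lambda<1$,
\begin{equation}\label{eq2.3}
\operatorname{Var}(M_n^2)<\frac{2\pi^2}{3},\qquad \E e^{\lambda\xi_n}\le e^{-\gamma\lambda}\,\Gamma(1-\lambda),
\end{equation}
and these are the best bounds that do not depend on $n$.
\end{corollary}

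The next theorem shows that $t=2$ is the only index in $(0,3)$ for which $|M_n|^t$ has a decomposition of this kind.

\begin{theorem}\label{thm2.2}
The following statements hold.
\begin{itemize}
\item[(1).] Let $0<t<2$, and let $Z_n$ be either $|M_n|^t$ or $\max_{i\le n}|X_i|^t$. Then no $Z_n$ is infinitely divisible. For $n\ge2$ there is no variable $Y$, independent of $Z_n$, with $Z_{n+1}\eqd Z_n+Y$.
\item[(2).] Let $2<t<3$. Then for all sufficiently large $n$ the law of $|M_n|^t$ is not in $\cB$.
\end{itemize}
\end{theorem}

If absolute values are taken before the sample is ordered, all indices $t\ge2$ work, and the summands are exponential variables with random rates.

\begin{theorem}\label{thm2.3}
Let $Z_{1:n}\le\dots\le Z_{n:n}$ be the order statistics of an independent sample from a probability density $f\in\cG$. There are positive random variables $R_j$ and $R_{j,n}$ such that
\begin{equation}\label{eq2.4}
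Z_{n:n}\eqd\sum_{j=1}^n\frac{\eta_j}{R_j}\quad(n\ge1),\qquad Z_{k:n}\eqd\sum_{j=1}^k\frac{\eta_j}{R_{j,n}}\quad(1\le k\le n).
\end{equation}
Here the $\eta_j$ are standard exponential, and all variables in each sum are independent. For the sample $|X_1|^t,\dots,|X_n|^t$, the representations \eqref{eq2.4} exist if and only if $t\ge2$.
\end{theorem}

\begin{remark}\label{remark2.1}
R\'enyi's case is $f(x)=e^{-x}$, with $R_j=j$ and $R_{j,n}=n-j+1$. The condition $f\in\cG$ also holds for gamma and Weibull densities with shape at most $1$. It holds for $|X|^t$ when $X$ has the general error distribution with shape $v$ and $t\ge\max(v,1)$.
\end{remark}

\begin{remark}\label{remark2.2}
For a GGC, the function $\theta$ in \eqref{eq2.1} is nondecreasing. So $M_n^2$ is not a GGC for $n\ge3$, and recent work on powers of GGCs (Sj\"odin, 2026; Wang and Yin, 2026) does not apply to it. We do not decide whether $|M_n|^t$ has a law in $\cB$ for $t\ge3$. Nor do we decide whether it is infinitely divisible, or has a decomposition with summands outside $\cB$, for $t>2$.
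\end{remark}

\section{Proofs}\label{sec3}

The Laplace transform of $M_n^2$ is obtained from that of $M_{n-2}^2$ by an integration whose base point moves with $n$. We show that this operation is monotone both in the integrand and in the base point. Throughout, $C$ is a positive constant whose value may change.

We use the following approximation twice. Given a Stieltjes function $S$, discard the mass of its measure on $[k,\infty)$ and move the mass of each remaining interval $[(i-1)/k,i/k)$ to $i/k$. This gives Stieltjes functions $S_k\le S$, with finitely many atoms, such that $S_k\to S$. If $w\in\cG$ and $S=-w'/w$, put $w_k(x)=w(1)\exp(-\int_1^xS_k)$. Then
\begin{equation}\label{eq3.1}
w_k\to w,\qquad w_k\le w+w(1),
\end{equation}
and $w_k$ is the product of a factor $Ce^{-ax}$ and finitely many factors $(x+u)^{-\alpha}$ with $u,\alpha>0$.

The first lemma is essentially due to Bondesson (1992, Chapter 6). We include a short derivation from (F2).

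\begin{lemma}\label{lemma3.1}
Let $\mu$ be a measure on $(0,\infty)$ with $\widehat\mu\in\cG$, and let $w\in\cG$. If $\widehat{w\mu}$ is finite on $(0,\infty)$, then $\widehat{w\mu}\in\cG$.
\end{lemma}
\noindent\textbf{Proof.}~~A factor $e^{-ax}$ only shifts the Laplace transform. By \eqref{eq3.1} and dominated convergence we may therefore take $w(x)=(x+u)^{-\alpha}$. Replacing $\mu$ by $Ce^{-\delta x}\mu$ and letting $\delta\downarrow0$ at the end, we may take $\mu$ to be the law of a GGC variable $Z$.

Let $T$ be an independent gamma variable with shape $\alpha$ and unit scale. By (F2), $(Z+u)(1+T/\varepsilon)$ has an HCM Laplace transform. After multiplication by $(s/\varepsilon)^\alpha$, this transform becomes
\[
\E\big[e^{-s(Z+u)}(\varepsilon/s+Z+u)^{-\alpha}\big].
\]
Letting $\varepsilon\downarrow0$ shows that $L(s)=e^{-su}\widehat{w\mu}(s)$ is HCM. Since $0<L(0+)<\infty$, (F2) gives $L\in\cG$. The Stieltjes function $-L'/L$ is at least $u$, so its constant term is at least $u$. Hence $\widehat{w\mu}\in\cG$. \qed

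\medskip
For $m\ge0$ and $\beta\ge1$, let $\cT_m(\beta)$ be the class of functions
\[
A(s)=C\exp\Big(-\int\log(s+u)\,U(du)\Big),\qquad s\in\mathbb C\setminus(-\infty,-1],
\]
where $U$ is a positive measure of mass $m$ on $[1,\beta]$. Put $U(v)=U([1,v])$. For two such functions, possibly of different masses, write $A_1\preceq A_2$ if $U_1(v)\le U_2(v)$ for all $v\ge 1$. For $p>\beta$, Fubini's theorem gives
\begin{equation}\label{eq3.2}
(s+p)^mA(s)=C\exp\Big(\int_1^p\frac{U(v)}{s+v}\,dv\Big).
\end{equation}
In analogy with Laguerre's polar derivative of a polynomial, define
\begin{equation}\label{eq3.3}
\cD_pA(s)=-(s+p)^{1-m}\frac{d}{ds}\big[(s+p)^mA(s)\big]=A(s)\int\frac{p-u}{s+u}\,U(du).
\end{equation}

The map $z=ps/(p+s)$ takes $\HH$ onto $\HH$ and sends $-p$ to infinity. With $\lambda(u)=pu/(p-u)$ we have $1+z/\lambda(u)=(1+s/u)/(1+s/p)$. Therefore
\begin{equation}\label{eq3.4}
\widetilde A(z):=(s+p)^mA(s)=C\exp\Big(-\int\log\big(z+\lambda(u)\big)\,U(du)\Big).
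\end{equation}
The right side defines $\widetilde A$ on $\mathbb C\setminus(-\infty,-\lambda(1)]$. Since $dz/ds=p^2/(p+s)^2$, for $A\in\cT_m(\beta)$ and $B\in\cT_{m+1}(\beta)$ we have
\begin{equation}\label{eq3.5}
\cD_pA=B\quad\Longleftrightarrow\quad -p^2\widetilde A'=\widetilde B .
\end{equation}

\begin{lemma}\label{lemma3.2}
Let $m>0$, $p>\beta$ and $B\in\cT_{m+1}(\beta)$. There is a unique $A\in\cT_m(\beta)$ with $\cD_pA=B$. We denote it by $I_pB$.
\end{lemma}
\noindent\textbf{Proof.}~~Any solution has $\widetilde A(+\infty)=0$. So by \eqref{eq3.5} the only candidate for $\widetilde A$ is
\[
H(z)=p^{-2}\int_0^\infty\widetilde B(z+v)\,dv .
\]
The integral converges because $m>0$. Since $\widetilde B\in\cG$, Lemma \ref{lemma3.1} with $w(x)=1/x$ gives
\[
-\frac{H'(z)}{H(z)}=a+\int\frac{V(d\lambda)}{z+\lambda},\qquad a\ge0,\quad V\ge0 .
\]
By \eqref{eq3.4}, it remains to show that $a=0$ and that $V$ has mass $m$ and is carried by $[\lambda(1),\lambda(\beta)]$.

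The function $H$ is holomorphic off $(-\infty,-\lambda(1)]$ and positive on $(-\lambda(1),\infty)$. By \eqref{eq3.4}, $g(z)=z^{m+1}\widetilde B(z)$ extends holomorphically to $\{|z|>\lambda(\beta)\}\cup\{\infty\}$. It is positive at the real points of this set and at $\infty$. The same is then true of
\[
z^mH(z)=p^{-2}\int_1^\infty y^{-m-1}g(yz)\,dy .
\]
Hence $-H'/H$ is holomorphic and real at every real point outside $[-\lambda(\beta),-\lambda(1)]$, and it equals $m/z+O(z^{-2})$ at infinity. Stieltjes inversion gives the support of $V$. The behaviour at infinity gives $a=0$ and total mass $m$. \qed

\medskip
The next lemma is a half-plane form of an argument of Sakaguchi (1959) and Libera (1965) on quotients with a starlike denominator.

\begin{lemma}\label{lemma3.3}
Let $p>\beta$. For $i=1,2$, let $m_i>0$, $A_i\in\cT_{m_i}(\beta)$ and $K_i(s)=(s+p)^{m_i}A_i(s)$. If $\im(K_2'/K_1')\le0$ on $\HH$, then $A_1\preceq A_2$.
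\end{lemma}
\noindent\textbf{Proof.}~~In the variable $z$, the hypothesis reads $\im(\widetilde A_2'/\widetilde A_1')\le0$. The function
\[
h(z)=-\frac{\widetilde A_1(z)}{\widetilde A_1'(z)}=\Big(\int\frac{U_1(du)}{z+\lambda(u)}\Big)^{-1}
\]
maps $\HH$ into $\HH$, and $h(z)\sim z/m_1$ at infinity. Fix $z_0\in\HH$ and solve $dz_\tau/d\tau=h(z_\tau)$. The solution stays in $\{\im z\ge\im z_0\}$, where $|h(z)|\le C(1+|z|)$, so it exists for all $\tau\ge0$.

Along this curve $\widetilde A_1(z_\tau)=e^{-\tau}\widetilde A_1(z_0)$. Since $|\widetilde A_1|$ is bounded away from zero on bounded subsets of $\HH$, we have $z_\tau\to\infty$. Thus $\widetilde A_2(z_\tau)\to0$. Integrating $\widetilde A_2'$ along the curve gives
\[
\frac{\widetilde A_2(z_0)}{\widetilde A_1(z_0)}=\lim_{N\to\infty}\int_0^N e^{-\tau}\,\frac{\widetilde A_2'(z_\tau)}{\widetilde A_1'(z_\tau)}\,d\tau .
\]
Therefore $\im(K_2/K_1)\le0$ on $\HH$.

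By \eqref{eq3.2}, a continuous argument of $K_2/K_1$ on $\HH$ is
\[
\im\int_1^p\frac{U_2(v)-U_1(v)}{s+v}\,dv .
\]
By connectedness its values lie in a single interval $[-\pi,0]+2\pi k$. It tends to $0$ at infinity, so $k=0$. Stieltjes inversion gives $U_2\ge U_1$ almost everywhere on $(1,p)$. Both functions are right-continuous and are constant on $[\beta,\infty)$, so the inequality holds everywhere. \qed

\begin{lemma}\label{lemma3.4}
Let $m_i>0$ and $B_i\in\cT_{m_i+1}(\beta)$ for $i=1,2$, and let $\beta<p<q$.
\begin{itemize}
\item[(1).] If $B_1\preceq B_2$, then $I_pB_1\preceq I_pB_2$.
\item[(2).] $I_pB_1\preceq I_qB_1$.
\end{itemize}
\end{lemma}
\noindent\textbf{Proof.}~~(1). Let $W_i$ be the measure of $B_i$. By inserting the functions $B_1^{1-k/N}B_2^{k/N}$, $0\le k\le N$, with $N$ large, we may assume that $0\le W_2(v)-W_1(v)\le1$ for all $v$. For $A_i=I_pB_i$, formulas \eqref{eq3.3} and \eqref{eq3.2} give
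\[
\frac{K_2'(s)}{K_1'(s)}=(s+p)^{m_2-m_1}\frac{B_2(s)}{B_1(s)}=C\exp\Big(\int_1^p\frac{W_2(v)-W_1(v)}{s+v}\,dv\Big).
\]
For $s\in\HH$ the exponent has imaginary part in $[-\pi,0]$. So Lemma \ref{lemma3.3} applies.

(2). Let $A_1=I_pB_1$, with measure $U$, and let $A_2=I_qB_1$. For $s\in\HH$ put
\[
S(s)=\int\frac{U(du)}{s+u},\qquad \omega(s)=\frac{m_1}{S(s)}-s .
\]
By the Cauchy--Schwarz inequality,
\[
\im\omega(s)=\im s\,\Big(\frac{m_1}{|S(s)|^2}\int\frac{U(du)}{|s+u|^2}-1\Big)\ge0 .
\]
We apply Lemma \ref{lemma3.3} with $q$ in place of $p$. Since $\cD_qA_2=B_1=\cD_pA_1$,
\[
\frac{K_2'}{K_1'}=\frac{\cD_pA_1}{\cD_qA_1}=\frac{(s+p)S-m_1}{(s+q)S-m_1}=1-\frac{q-p}{q-\omega}.
\]
The denominators do not vanish on $\HH$, by \eqref{eq3.3}. The last expression has imaginary part at most $0$, as required. \qed

\medskip
We now turn to normal extremes. For $s>-1$ define
\[
G_n(s)=(s+1)^{1/2}\E e^{-sM_n^2/2},\qquad A_n(s)=(s+n)^{-(n-2)/2}G_n(s),
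\]
and, for $n\ge3$,
\begin{equation}\label{eq3.6}
B_n(s)=\frac{n(n-1)}{4\pi}\,\frac{A_{n-2}(s+2)}{(s+1)^{1/2}(s+2)(s+3)^{1/2}} .
\end{equation}

\begin{lemma}\label{lemma3.5}
We have $G_1=G_2=1$. For $n\ge3$,
\[
B_n\in\cT_{n/2}(n-1),\qquad A_n=I_nB_n\in\cT_{(n-2)/2}(n-1).
\]
\end{lemma}
\noindent\textbf{Proof.}~~A change of variable gives $G_n(s)=n\int\phi(x)\Phi^{n-1}(x/\sqrt{s+1})\,dx$. Hence $G_1=1$, and $G_2=1$ by symmetry. Let $n\ge3$ and $m=(n-2)/2$. Differentiating, substituting $x=y\sqrt{s+1}$ and integrating by parts, we get
\begin{align}
G_n'(s)&=-\frac{n(n-1)}{4\pi\sqrt{s+1}}\int_{-\infty}^\infty ye^{-(s+2)y^2/2}\Phi^{n-2}(y)\,dy\nonumber\\
&=-\frac{n(n-1)}{4\pi\sqrt{s+1}\,(s+2)}\,\E e^{-(s+2)M_{n-2}^2/2}=-(s+n)^{m-1}B_n(s).\label{eq3.7}
\end{align}
This is Schl\"afli's differential formula for regular spherical simplices; compare Ruben (1954).

We use induction on $n$, starting from $A_1(s)=(s+1)^{1/2}$ and $A_2=1\in\cT_0(1)$. For $n=3$ we have $B_3=C(s+1)^{-1/2}(s+2)^{-1}\in\cT_{3/2}(2)$. For $n\ge4$, the hypothesis $A_{n-2}\in\cT_{m-1}(n-3)$ and \eqref{eq3.6} give $B_n\in\cT_{m+1}(n-1)$. In both cases $A=I_nB_n$ exists by Lemma \ref{lemma3.2}. Put $z=ns/(n+s)$. By \eqref{eq3.3} and \eqref{eq3.7}, $G_n(s)-\widetilde A(z)$ is constant for $0<z<n$. We must show that this constant is zero.

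Write $M_n=\overline X+D_n$, where $\overline X$ is the sample mean. The variable $\overline X$ has law $N(0,1/n)$ and is independent of $D_n$. Integrating it out gives
\begin{equation}\label{eq3.8}
G_n(s)=\big(1+(1-1/n)z\big)^{1/2}\,\E e^{-zD_n^2/2}.
\end{equation}
Both $\widetilde A$ and the right side of \eqref{eq3.8} are analytic for all $z>0$. So their difference is constant on $(0,\infty)$.

The residuals $X_i-\overline X$ sum to zero and are at most $D_n$. Hence $|X_i-\overline X|\le nD_n$, and $\sum_i(X_i-\overline X)^2\le n^3D_n^2$. This sum has the $\chi^2_{n-1}$ law, so
\[
\E e^{-zD_n^2/2}\le(1+z/n^3)^{-(n-1)/2}.
\]
As $n\ge3$, the right side of \eqref{eq3.8} tends to $0$ when $z\to\infty$. So does $\widetilde A(z)$, and the constant is zero. \qed

\medskip
The last lemma is needed only for Theorem \ref{thm2.3}.

\begin{lemma}\label{lemma3.6}
Let $w\in\cG$, and let $\mu,\nu$ be measures on $(0,\infty)$ such that $\widehat\mu\in\cG$ and $\widehat\nu/\widehat\mu$ is Stieltjes. If $\widehat{w\mu}$ and $\widehat{w\nu}$ are finite on $(0,\infty)$, then $\widehat{w\nu}/\widehat{w\mu}$ is Stieltjes.
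\end{lemma}
\noindent\textbf{Proof.}~~By \eqref{eq3.1}, (F1) and Lemma \ref{lemma3.1}, it suffices to treat one factor of $w_k$ at a time. The factor $Ce^{-ax}$ only shifts the ratio. For $w(x)=(x+u)^{-\alpha}$ we have
\begin{equation}\label{eq3.9}
\widehat{w\nu}(s)=\frac1{\Gamma(\alpha)}\int_0^\infty v^{\alpha-1}e^{-uv}\,\widehat\nu(s+v)\,dv,
\end{equation}
and likewise for $\mu$. This is linear in $S=\widehat\nu/\widehat\mu$. After approximating $S$ by $S_k\le S$, we need only consider a constant $S$, which is trivial, and $S(s)=1/(s+c)$ with $c>0$.

In the latter case $\widehat\nu\in\cG$. Let $H$ be the Laplace transform of $(x+u)^{-\alpha-1}\nu(dx)$. Then $H\in\cG$ by Lemma \ref{lemma3.1}, and $\widehat{w\nu}=uH-H'$. Inserting $\widehat\mu(s+v)=(s+c+v)\widehat\nu(s+v)$ in the version of \eqref{eq3.9} for $\mu$ gives $\widehat{w\mu}=(s+c)\widehat{w\nu}+\alpha H$. Therefore
\[
\frac{\widehat{w\mu}(s)}{\widehat{w\nu}(s)}=s+c+\frac{\alpha}{u-H'(s)/H(s)} .
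\]
By (F1) this is a complete Bernstein function, and its reciprocal is Stieltjes. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2.1}.}~~We first show by induction that $A_n\preceq A_{n+1}$ for $n\ge2$. For $n=2$ this holds because the measure of $A_2$ is zero. For $n\ge3$ we have $B_n\preceq B_{n+1}$. Indeed, $B_4=C(s+3)^{-1/2}B_3$, and for $n\ge4$ the relation follows from $A_{n-2}\preceq A_{n-1}$ and \eqref{eq3.6}. Lemmas \ref{lemma3.4} and \ref{lemma3.5} now give
\[
A_n=I_nB_n\preceq I_{n+1}B_n\preceq I_{n+1}B_{n+1}=A_{n+1}.
\]

For $n\ge2$ let $U_n$ be the measure of $A_n$, and put
\[
\theta_1=\tfrac12,\qquad \theta_n(u)=\tfrac12+U_n(u)\,\mathbb I\{u<n\}.
\]
Then \eqref{eq2.1} follows from \eqref{eq3.2} with $p=n$ and from $G_n(0)=1$. The measure $U_n$ has mass $(n-2)/2$ and is carried by $[1,n-1]$. This proves all of (1) except the value of $\theta_\infty=\lim_n\theta_n$.

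Expanding the exponent in \eqref{eq2.1} gives
\begin{equation}\label{eq3.10}
\kappa_r(M_n^2/2)=r!\int_1^\infty\theta_n(u)\,u^{-r-1}\,du .
\end{equation}
By \eqref{eq1.3} and monotone convergence, for every integer $r\ge2$,
\[
\int_1^\infty\theta_\infty(u)\,u^{-r-1}\,du=\frac{\zeta(r)}{r}=\int_1^\infty\lfloor u\rfloor\,u^{-r-1}\,du .
\]
Thus the finite measures $\theta_\infty(u)u^{-3}du$ and $\lfloor u\rfloor u^{-3}du$ give the same integral to every polynomial in $1/u\in(0,1]$. By the Weierstrass theorem they coincide, and (1) is proved.

For (2), set $\theta_0=0$ and recall that
\[
\frac1u-\frac1{u+s}=\int_0^\infty(1-e^{-sx})e^{-ux}\,dx .
\]
Take independent infinitely divisible variables $Y_k\ge0$ with no drift and with the completely monotone L\'evy densities
\[
x\longmapsto\int_1^\infty e^{-ux}\big(\theta_k(u)-\theta_{k-1}(u)\big)\,du .
\]
Then \eqref{eq2.1} is the Laplace transform of $Y_1+\dots+Y_n$. We have $Y_1\eqd X_1^2/2$ and $Y_2=0$. For $k\ge3$, $\theta_k-\theta_{k-1}=(k-2)/2$ on $[k-1,k)$, so $Y_k$ is nondegenerate.

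By \eqref{eq1.3} the variances of the $Y_k$ sum to $\pi^2/6$. Hence the series in \eqref{eq2.2} converges almost surely. Its $n$-th partial sum has the law of $\xi_n$. By Hall's limit theorem, \eqref{eq1.1} and \eqref{eq1.2} with $r=1$, $\xi_n$ converges in law to $\xi$. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor2.1}.}~~The statement on cumulants follows from \eqref{eq3.10} and Theorem \ref{thm2.1}(1). The $r$-th central moment is $\kappa_r$ plus a polynomial with nonnegative coefficients in the cumulants of orders $2,\dots,r-2$. So it also increases strictly to its Gumbel value.

By \eqref{eq2.2} and Jensen's inequality, $\E\varphi(\xi_n)\le\E\varphi(\xi_{n+1})\le\E\varphi(\xi)$. Fatou's lemma, applied to $\varphi$ minus an affine minorant, gives the convergence. The choices $r=2$ and $\varphi(x)=e^{\lambda x}$ give \eqref{eq2.3} and its optimality. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2.2}.}~~(1). A nondegenerate infinitely divisible variable $Z\ge0$ has a nonzero L\'evy measure. It therefore satisfies $\E\exp(cZ\log Z)=\infty$ for large $c$ (Sato, 1999, Theorem 26.1). For $Z=Z_n$ and $t<2$ this expectation is finite for every $c>0$. So $Z_n$ is not infinitely divisible.

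Suppose that $Z_{n+1}\eqd Z_n+Y$ with $n\ge2$ and $Y$ independent of $Z_n$. Both $Z_n$ and $Z_{n+1}$ have left endpoint $0$, so $Y\ge0$. As $x\to\infty$ we have $\PP(Z_n>x)\sim jn\,\Phi(-x^{1/t})$, where $j=1$ for $|M_n|^t$ and $j=2$ for $\max_i|X_i|^t$. The two laws therefore differ, and $\PP(Y>\delta)>0$ for some $\delta>0$. But $t<2$ gives
\[
\PP(Y>\delta)\le\frac{\PP(Z_{n+1}>x+\delta)}{\PP(Z_n>x)}\longrightarrow0\qquad(x\to\infty),
\]
a contradiction.

(2). We first note that a sequence in $\cP$ which converges pointwise on $(0,\infty)$ converges locally uniformly on $\mathbb C\setminus(-\infty,0]$ to a member of $\cP$. Indeed, each $\psi\in\cP$ has a Nevanlinna representation
\[
\psi(s)-\psi(1)=(1-s)\Big(a+\int_{[0,\infty)}\frac{\sigma(du)}{(s+u)(1+u)}\Big),\qquad a\ge0,\quad\sigma\ge0 .
\]
On each compact subset of the cut plane this gives $|\psi(s)-\psi(1)|\le C(\psi(1)-\psi(2))$, with $C$ independent of $\psi$. So Vitali's theorem applies.

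Suppose that $|M_n|^t$ has a law in $\cB$ for infinitely many $n$. Let $a_0=2\phi(0)$. Since $\Phi$ is log-concave, $2\Phi(x)\le e^{a_0x}$ for all real $x$. For $s>0$, dominated convergence gives
\begin{align*}
2^n\E e^{-s|na_0M_n|^t}&=\frac2{a_0}\int_{-\infty}^\infty e^{-s|y|^t}\phi\Big(\frac y{na_0}\Big)\Big[2\Phi\Big(\frac y{na_0}\Big)\Big]^{n-1}dy\\
&\longrightarrow\int_{-\infty}^\infty e^{-s|y|^t+y}\,dy=s^{-1/t}\Psi(s^{-1/t}),
\end{align*}
where $\Psi(w)=\int_{-\infty}^\infty e^{-|y|^t+wy}\,dy$ is even and entire. By (F1) and the note above, there is $\psi\in\cP$ with $e^{\psi(s)}=s^{-1/t}\Psi(s^{-1/t})$ on the cut plane.

Put $\rho=t/(t-1)$. Laplace's method gives $\log\Psi(w)\sim cw^\rho$ as $w\to+\infty$, for some $c>0$. Also $|\Psi(w)|\le\Psi(|w|)$, so $\Psi$ has order $\rho$. As $\varepsilon\downarrow0$,
\[
\varepsilon^{1/(t-1)}\psi(\varepsilon s)\longrightarrow c\,s^{-1/(t-1)}
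\]
for $s>0$, and hence on the whole cut plane. Since $2<t<3$, we can choose $\vartheta\in((t-1)\pi/2,\pi)$. At $s=e^{-i\vartheta}$ the limit then has negative real part. Thus $\Psi$ decays faster than every power along the ray $\arg w=\vartheta/t$. By symmetry it does so along $\arg w=\pi-\vartheta/t$.

The sector between these rays contains the positive imaginary axis. Its opening is $\pi-2\vartheta/t<\pi/t<\pi/\rho$. By the Phragm\'en--Lindel\"of theorem, $w^k\Psi(w)$ is bounded in it for every positive integer $k$. So the Fourier transform of $e^{-|y|^t}$ decays faster than every power, and $e^{-|y|^t}$ is infinitely differentiable. This is false at $y=0$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm2.3}.}~~Let $F$ be the distribution function of $f$, and let $\overline F=1-F$. Write $f=\widehat\sigma$, where $\sigma$ is a measure on $(0,\infty)$. Then $\overline F$ is the Laplace transform of $y^{-1}\sigma(dy)$, so $\overline F\in\cG$ by Lemma \ref{lemma3.1}. For integers $i,j\ge0$ put
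\[
\mu_i(dx)=F^i(x)\,dx,\qquad J_{i,j}(s)=\int_0^\infty e^{-sx}F^i(x)\overline F^{\,j}(x)f(x)\,dx .
\]
Then $\widehat\mu_0=1/s$ and $\widehat\mu_{i+1}=(i+1)J_{i,0}/s$. The Laplace transform of $Z_{k:n}$ is a constant multiple of $J_{k-1,n-k}$.

We claim that $\widehat\mu_i\in\cG$ and that $\widehat\mu_{i+1}/\widehat\mu_i$ is Stieltjes for every $i\ge0$. This is true for $i=0$, because $J_{0,0}(s)=\int(s+y)^{-1}\sigma(dy)$. Suppose it is true for $i$. Lemmas \ref{lemma3.1} and \ref{lemma3.6}, with $w=f\overline F^{\,j}$, show that $J_{i,j}\in\cG$ and that
\[
Q_{i,j}=J_{i+1,j}/J_{i,j}
\]
is Stieltjes for every $j\ge 0$. The case $j=0$ gives the claim for $i+1$. Hence all the $Q_{i,j}$ are Stieltjes.

Since $J_{i,j}=J_{i+1,j}+J_{i,j+1}$, the function $J_{i,j+1}/J_{i+1,j}=1/Q_{i,j}-1$ is positive. By (F1) it is a complete Bernstein function, so $J_{i+1,j}/J_{i,j+1}$ is also Stieltjes. Both Stieltjes ratios are finite and positive at $0$. Both vanish at infinity, because $Q_{i,j}(s)$ is the mean of $F$ under a probability measure which concentrates at $0$ as $s\to\infty$.

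After normalization at $0$, each ratio therefore has the form $\E[R/(R+s)]$ for a positive variable $R$. This is the Laplace transform of $\eta/R$, with $\eta$ standard exponential and independent of $R$. So the passages from $Z_{k:n}$ to $Z_{k+1:n+1}$, and from $Z_{k:n}$ to $Z_{k+1:n}$, each add in law an independent variable of this form. The variable $Z_{1:n}$ has the completely monotone density $nf\overline F^{\,n-1}$, so it is of the same form. This proves \eqref{eq2.4}.

Finally, the density of $|X_1|^t$ is $f(x)=Cx^{1/t-1}\exp(-x^{2/t}/2)$, and
\[
-\frac{f'(x)}{f(x)}=\frac{1-1/t}{x}+\frac1t\,x^{2/t-1}
\]
is Stieltjes for $t\ge2$. For $t<2$, either representation in \eqref{eq2.4} would give $\PP(Z_{n:n}>x)\ge Ce^{-cx}$ for some $c>0$ and all $x>0$. This contradicts the bound $\PP(Z_{n:n}>x)\le2n\Phi(-x^{1/t})$. \qed

\end{document}
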